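# NORM-MAXIMIZATION CAN BE EASY WHEN THE UNIT BALL HAS MANY FACETS

Claude

*Autonomous unpublished manuscript*

Bodlaender, Gritzmann, Klee and van Leeuwen conjectured in 1990 that maximizing a norm over a polytope given by inequalities is **NP**-hard unless the unit ball is a polytope with polynomially many facets. We show that the conjecture is false unless **P** = **NP**, and that allowing approximation of the unit ball does not repair it. There are explicit norms on $\mathbb R^n$ that can be maximized exactly over every such polytope in deterministic polynomial time, although superpolynomially many facets are needed to approximate their unit balls even within the factor $2^{\sqrt{\log n}}$. Other norms need $2^{n^\delta}$ facets for approximation within the factor $n^\delta$, where $\delta>0$ is a constant, and yet can be maximized in polynomial time over parallelotopes and in subexponential time over all polytopes. The algorithm uses linear programming duality to reduce the search for a violated facet to a list decoding problem.

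AMS subject classification: 90C26, 68Q25, 52B55, 52A21, 94B35.

## Introduction

For each $n$, let $\phi_n$ be a norm on $\mathbb R^n$ with unit ball $K_n$. The norms are fixed in advance. The input is an $\mathcal H$-polytope $P\subset\mathbb R^n$, that is, a polytope given by $m$ rational linear inequalities, and the task is to find the maximum of $\phi_n$ on $P$. When $K_n$ has polynomially many facets and they can be listed efficiently, it suffices to solve one linear program for each. For the $p$-norms with $p\in\mathbb N$ the problem is **NP**-hard [6], [15], even when $P$ is a parallelotope [2]. Bodlaender, Gritzmann, Klee and van Leeuwen [2] conjectured that it is **NP**-hard for every sequence of norms whose unit balls are not polytopes with polynomially many facets.

The letter of this conjecture is easily put in doubt. The maximum of the $\infty$-norm and the 1-norm of the first $\log^2n$ coordinates can be maximized in quasipolynomial time. But that algorithm still solves one linear program per facet. The substance of the conjecture is that one cannot do essentially better. To make this insensitive to small changes of the norm, let $F(K,D)$ denote the least number of facets of a polytope $M$ with
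$$K\subseteq M\subseteq DK .$$
Must $F(K_n,2)$ be polynomially bounded when maximization takes polynomial time? Must maximization be **NP**-hard when $F(K_n,2)\ge 2^{n^\delta}$? The first answer is no, and so is the second under the exponential time hypothesis [12].

Section 1 collects the tools. Our results, with the sections that contain them, are as follows. The facet bounds hold for all sufficiently large $n$.

(Section 2) There are norms whose unit balls are polytopes with at least $2^n$ facets, each of polynomial encoding size, and which can be maximized over all $\mathcal H$-polytopes in polynomial time. Thus the conjecture implies **P** = **NP**. Most of these facets are exponentially shallow.

(Sections 3–5) There are norms that can be maximized over all $\mathcal H$-polytopes in polynomial time although
$$F\big(K_n,\,2^{\sqrt{\log n}}\big)\ \ge\ n^{2^{\sqrt{\log\log n}}} .$$
This is the main result (Theorem 7).

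(Section 5) There is a constant $\delta>0$ such that, for each fixed $p$, some sequence of norms with $F(K_n,n^\delta)\ge2^{n^\delta}$ can be maximized in polynomial time over $\mathcal H$-polytopes with at most $n^p$ inequalities. The same norms can be maximized in time $2^{L^{o(1)}}$ over all $\mathcal H$-polytopes, where $L$ is the size of the input.

All the norms are explicit, and all the algorithms are exact and deterministic. The exponents in the running times are large, and $\delta$ is small.

Work since [2] has sharpened the hardness of the $p$-norms, in terms of approximation [3] and of parametrized complexity [13], [5]. Tractable cases of convex maximization have been obtained by restricting the feasible set; see [10]. We know of no earlier norm that can be maximized over all $\mathcal H$-polytopes in polynomial time and has $F(K_n,2)$ superpolynomial.

The method has two sources. The first is Yannakakis's factorization of slacks [17]. Averaging such a factorization against a signed density is an established way of proving that small linear programs do not exist [4], [14], and the recent preprint [18] derives lower bounds of that kind from the bounded independence of Reed–Solomon codes. Here the factorization is computed, and is used to locate the few constraints that the input can violate. The second source is the list decoding of Parvaresh and Vardy [16] and of Guruswami and Rudra [8], together with the extractors of Guruswami, Umans and Vadhan [9].

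## 1. Norms, codes, and averaging operators

For a sequence $\Phi=(\phi_1,\phi_2,\dots)$ of norms, MAX$\Phi$ is the following problem.

*Instance:* A positive integer $n$, a rational $\beta$, and a nonempty polytope $P\subset\mathbb R^n$ given by $m$ rational inequalities.

*Question:* Is the maximum of $\phi_n$ on $P$ at least $\beta$?

The size $L$ of an instance is that of its binary encoding, so $L\ge n$ and $L\ge m$. Our algorithms compute the maximum itself. We use freely the polynomial solvability of linear programs and their duals [7]. Logarithms are to the base 2.

For a real function $y$ on a finite set $\Sigma$, $\mathbb Ey$ is its mean. The *density* of a subset is the mean of its indicator function. For a word $c=(c_0,\dots,c_{k-1})\in\Sigma^k$, put
$$y[c]=\frac1k\sum_{i=0}^{k-1}y(c_i).$$

We next recall the folded Reed–Solomon codes of [8]. Let $Q$ and $s$ be powers of 2 with $2s\le Q$, and let $\gamma$ generate the multiplicative group of the field $\mathbb F_Q$. Set
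$$\Sigma=\mathbb F_Q^{\,s},\qquad k=Q/(2s).$$
A polynomial $f\in\mathbb F_Q[X]$ determines the word whose symbols are
$$c_i=\big(f(\gamma^{si}),f(\gamma^{si+1}),\dots,f(\gamma^{si+s-1})\big)\qquad(0\le i<k).$$
For $1\le t\le k$, let $C(t)$ consist of the words of the polynomials of degree less than $st$. It has $|\Sigma|^t$ members. By interpolation, any $t$ symbols of a random word from a coset of $C(t)$ are independent and uniform. Hence, if $H\subseteq\Sigma$ has density at most $\alpha$, such a word satisfies
$$\Pr[\text{at least $t$ of its symbols lie in $H$}]\le(k\alpha)^t.\tag{1}$$

The following is the decoding argument of [8]. We include it because we need it in an unusual range of parameters.

**Lemma 1.** *Let $z$ be a power of 2 with $2\le z\le Q$. Let $\eta>0$ and $e:\Sigma\to[0,1]$ be rational, with*
$$2s^3t\le\eta z\qquad\text{and}\qquad \mathbb Ee\le\eta z^{-(s+1)}.$$
*Then at most $|\Sigma|$ words $c\in C(t)$ have $e[c]>2\eta$. They can be listed in time polynomial in $|\Sigma|$ and the size of the data.*

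**Proof.** Let $B=\{a:e(a)>\eta\}$ and $h=Q/z$. The density of $B$ is at most $z^{-(s+1)}$, so $k|B|<h^{s+1}$. Linear algebra therefore yields a nonzero polynomial $W(X,Y_0,\dots,Y_{s-1})$, of degree less than $h$ in each variable, that vanishes at $(\gamma^{si},a)$ for all $0\le i<k$ and $a\in B$.

Suppose that the word $c$ of $f$ has $e[c]>2\eta$. Then more than $\eta k\ge hs^2t$ of its symbols lie in $B$. The polynomial $W(X,f(X),f(\gamma X),\dots,f(\gamma^{s-1}X))$ has degree less than $hs^2t$, and so it is zero.

The polynomial $X^{Q-1}-\gamma$ is irreducible over $\mathbb F_Q$ [8, Lemma 3.5], and modulo this polynomial $f(X)^Q=f(X^Q)\equiv f(\gamma X)$. Thus the residue of $f$ is a root of
$$W(X,Z,Z^Q,\dots,Z^{Q^{s-1}}),$$
regarded as a polynomial in $Z$ over the field $\mathbb F_Q[X]/(X^{Q-1}-\gamma)$. Since $h\le Q/2$, this polynomial is nonzero and has degree less than $Q^s$. Since $st\le Q/2$, distinct $f$ have distinct residues. In characteristic 2 the roots can be found in deterministic polynomial time [1], and each can then be tested. ∎

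We also need the extractor theorem of [9, Theorem 1.5], in the following form.

*There is an absolute constant $\kappa$ such that, for all positive integers $r,\ell$ with $2r\le\ell$ and all $0<\varepsilon\le\frac12$, there is a map*
$$\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^d\to\{0,1\}^r,\qquad d\le\kappa\log(\ell/\varepsilon),$$
*computable in time polynomial in $\ell$ and $\log(1/\varepsilon)$, with the following property. If $X$ takes no value with probability greater than $2^{-2r}$, and $Y$ is uniform and independent of $X$, then $\mathrm{Ext}(X,Y)$ is within total variation distance $\varepsilon$ of uniform.*

We take $\kappa\ge1$ to be a power of 2. An *averaging operator* is a nonnegative matrix $T$ whose row sums are 1 and for which $\mathbb E\,Tf=\mathbb Ef$ for all $f$.

**Lemma 2.** *Let $\Sigma=\{0,1\}^w$ and $\Sigma'=\{0,1\}^{w/8}$, where 8 divides $w$, and let $2^{-w/8}\le\varepsilon\le\frac12$. In time polynomial in $|\Sigma|$ one can compute a rational averaging operator $T:\mathbb R^\Sigma\to\mathbb R^{\Sigma'}$ such that:*

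(i) *each column has at most $(w/\varepsilon)^\kappa$ nonzero entries, and each row has at most $(w/\varepsilon)^\kappa|\Sigma|/|\Sigma'|$;*

(ii) *if $0\le f\le|\Sigma|^{1/2}$ and $\mathbb Ef\le1$, then $\mathbb E\,|Tf-\mathbb Ef|\le4\varepsilon$.*

**Proof.** Write the points of $\Sigma$ as $(u,v)$ with $u\in\{0,1\}^{7w/8}$ and $v\in\Sigma'$. Take the extractor with $\ell=7w/8$ and $r=w/8$, and define
$$(Tf)(a)=\mathbb E_{u,y}\,f\big(u,\ a\oplus\mathrm{Ext}(u,y)\big).$$
This is an averaging operator and it satisfies (i). For (ii), put
$$\mu_v=\mathbb E_uf(u,v),\qquad f_v(a)=|\Sigma'|\ \mathbb E_{u,y}\big[f(u,v)\,\mathbf 1\{\mathrm{Ext}(u,y)=a\oplus v\}\big].$$
Then $Tf=\mathbb E_vf_v$ and $\mathbb Ef_v=\mu_v$. If $\mu_v\ge\varepsilon$, the distribution proportional to $f(\cdot,v)$ has all probabilities at most $2^{-3w/8}/\varepsilon\le2^{-w/4}$, and so $\mathbb E|f_v-\mu_v|\le2\varepsilon\mu_v$. If $\mu_v<\varepsilon$, then $\mathbb E|f_v-\mu_v|\le2\mu_v\le2\varepsilon$. Now average over $v$. ∎

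## 2. A unit ball with exponentially many facets

The first construction is elementary and is independent of the rest of the paper. The facets are clustered around the nodes of a binary tree, and the nodes are placed so that no hyperplane passes near many nodes of the same depth.

**Theorem 3.** *There is a sequence $\Phi$ of norms such that* MAX$\Phi\in$ **P** *and, for $n\ge3$, the unit ball $K_n$ is a polytope with at least $2^n$ facets, each given by an inequality of size polynomial in $n$.*

**Proof.** Write the points of $\mathbb R^n$ as $(x,\tau)$ with $x\in\mathbb R^{n-1}$. Let $\|\ \|$ denote the $\infty$-norm, and let $\theta=2^{-5n^2}$. The *nodes* are the sign sequences $u$ of length at most $n$. For a node of length $j$, set $r_u=\theta^j$ and $\sigma_u=8^{-j}$.

Each node has an *apex* $A_u=(x_u,\tau_u)$ and a *slope* $p_u$, both zero at the root. With $d_u=(1,p_u^2,p_u^3,\dots,p_u^{n-1})$, define
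$$p_{u\pm}=p_u\pm\tfrac12\sigma_u,\qquad A_{u\pm}=A_u\pm r_u(d_u,p_u)+(0,2\sigma_ur_u).$$
The slopes lie in $(-1,1)$, and those of distinct nodes differ by at least $8^{-n}$. Put
$$G_u(x)=\tau_u+p_u(x-x_u)_1+\sigma_u\|x-x_u\|,\qquad G=\max_uG_u,$$
and let $B_u$ be the open cube $\{x:\|x-x_u\|<5r_u\}$. The cubes $B_{u+}$ and $B_{u-}$ are disjoint subsets of $B_u$. With $\xi=x-x_u$, a direct computation gives
$$G_{u\pm}(x)-\tau_u-p_u\xi_1=\sigma_u\Big(\tfrac32r_u\pm\tfrac12\xi_1+\tfrac18\|\xi\mp r_ud_u\|\Big).\tag{2}$$
The right side is at most $\sigma_u\|\xi\|$ when $\|\xi\|\ge5r_u$. By induction, and then by convexity, each node $v$ equal to or descended from $u$ satisfies
$$G_v\le G_u\ \text{ outside }B_u,\qquad G_v\le\tau_u+10r_u\ \text{ on }B_u.\tag{3}$$

On $B_{u+}$, subtract $\tau_u+p_u\xi_1$ from $G_{u+}$, $G_{u-}$ and $G_u$, and divide by $\sigma_ur_u$. By (2), the results are within $5\theta$ of $2$, $\frac54$ and $1$ respectively. So $G_{u+}$ exceeds $G_u$ and $G_{u-}$ on $B_{u+}$, and by (3) it exceeds $G_v$ there for each descendant $v$ of $u-$. The same holds with the signs interchanged. It follows that for each leaf $v$, the function $G_v$ exceeds all the other $G_u$ on $B_v$.

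Now let
$$K_n=\{(x,\tau):\ G(x)-11\le\tau\le11-G(-x)\}.$$
We have $G(x)\ge\|x\|$ everywhere, and $G\le10$ on the cube of the root. Hence $K_n$ is a symmetric polytope with the origin in its interior, and each of the $2^n$ leaves contributes facets of its own. All coefficients are dyadic rationals of polynomial size.

The maximum of the norm on $P$ is thus a rational of polynomial size, and it can be found by binary search from tests of the form $P\subseteq\beta K_n$. By scaling, reflection and translation, it suffices to decide whether $\tau\ge G(x)$ throughout a given $\mathcal H$-polytope $P$.

Say that $u$ *passes* if $\tau\ge G_u(x)$ on $P$. Say that $u$ is *live* if it passes and $P$ meets the closed cube $R_u$ of radius $10r_u$ about $A_u$. Both properties can be tested by linear programming. The algorithm examines the root, and then the children of each examined node that is live. It answers "no" if some examined node fails to pass, and "yes" otherwise.

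To see that this is correct, let $v$ be a failing node of least depth, and choose $(x,\tau)\in P$ with $\tau<G_v(x)$. Each proper ancestor $u$ of $v$ passes, so $G_u(x)\le\tau<G_v(x)$. By (3), $x\in B_u$ and $|\tau-\tau_u|\le10r_u$. Hence all these ancestors are live, and $v$ is reached.

It remains to count the live nodes. If $u$ is live, then $A_u$ is not interior to $P$. So $R_u$ meets the boundary of $P$, and hence one of the hyperplanes of its presentation. We claim that no hyperplane meets $R_v$ for $n+1$ nodes $v$ of the same depth.

Suppose that one does, and let its normal $\nu$ have 1-norm 1. The paths from the root to those nodes branch at $n$ distinct nodes $u$. A step from any node $v$ to a child moves the apex by at most $3r_v$. So for each branching node $u$, the hyperplane contains points within $14\theta r_u$ of both $A_{u+}$ and $A_{u-}$. Since $A_{u+}-A_{u-}=2r_u(d_u,p_u)$, we obtain
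$$|\langle\nu,(d_u,p_u)\rangle|\le14\theta .$$
The inner product is the value at $p_u$ of a polynomial of degree less than $n$ whose coefficients are the coordinates of $\nu$. Lagrange interpolation at the $n$ slopes gives
$$1\le14\theta\cdot n\,2^{n-1}8^{n(n-1)}<1,$$
which is absurd. So there are at most $mn$ live nodes of each depth. ∎

These unit balls are exponentially close to polytopes with $O(n)$ facets. The remaining sections deal with facets that cannot be approximated away.

## 3. Layered norms

The norms of this section are maxima of linear forms arranged in levels. The forms of each level are indexed by a code. In the applications, each level has far more forms than the preceding one and gives them a smaller weight.

The data are integers $J\ge2$, $b\ge1$, $D\ge1$, and $2\le t_1\le\dots\le t_J$. Define
$$\Lambda=\kappa\,8^{J+1},\qquad Q_j=2^{\Lambda^jb}\ \ (0\le j\le J),\qquad s_j=16(8\Lambda)^{J-j}\ \ (1\le j\le J),$$
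and define *weights* by
$$g_J=3D,\qquad g_j=5t_jg_{j+1}\quad(1\le j<J).$$
The data are *admissible* if
$$2s_1^3(t_J+2)\,g_1\le Q_0.\tag{4}$$
We assume this throughout Sections 3 and 4.

Let $\Sigma_j$, $k_j$ and $C_j(t)$ be the alphabet, length and codes that Section 1 associates with $Q_j$ and $s_j$. By (4), $t_j+2\le k_j$. Identify $\Sigma_j$ with $\{0,1\}^{w_j}$, where
$$w_j=s_j\log Q_j=16\cdot8^{J-j}\Lambda^Jb.$$
Then
$$w_{j+1}=w_j/8,\qquad Q_j\le|\Sigma_j|^{1/16},\qquad|\Sigma_J|=Q_J^{16},\qquad Q_0^{s_1}\le2^{\kappa w_1/\Lambda}=Q_J^{1/4}.\tag{5}$$

For $1\le j<J$, put
$$\varepsilon_j=Q_j^{-4s_{j+1}}=2^{-4w_{j+1}/\Lambda}\ge2^{-w_j/8},$$
and let $T_j:\mathbb R^{\Sigma_j}\to\mathbb R^{\Sigma_{j+1}}$ be the operator of Lemma 2 for $\varepsilon_j$. Let $U_j=T_{j-1}\cdots T_1$, with $U_1$ the identity. Since $w_j\le Q_j^2$, we have $w_j/\varepsilon_j\le2^{5w_{j+1}/\Lambda}$. Since also $w_2+\dots+w_J\le w_1/7$, it follows from (5) that
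$$\Delta:=\prod_{j<J}(w_j/\varepsilon_j)^\kappa\le Q_J^{1/4}.\tag{6}$$

The code $C_j(t_j+2)$ is the union of $|\Sigma_j|^2$ cosets of $C_j(t_j)$, each of cardinality
$$N_j=|\Sigma_j|^{t_j}.$$
Let $\Omega$ be the set of all ways $\omega=(C_1^\omega,\dots,C_J^\omega)$ of choosing one such coset for each $j$. Then $|\Omega|\,|\Sigma_1|\le2^{4w_1}$.

Let $n\ge2^{4w_1}$. Divide the first $|\Omega|\,|\Sigma_1|$ coordinates of $x\in\mathbb R^n$ into blocks $x_\omega\in\mathbb R^{\Sigma_1}$, one for each $\omega\in\Omega$. The *forms of level* 0 are the $n$ coordinate functionals. For $1\le j\le J$, the *forms of level $j$* are
$$\psi_{j,\omega,c}(x)=g_j\,(U_jx_\omega)[c]\qquad(\omega\in\Omega,\ c\in C_j^\omega).$$
The *layered norm* $\phi(x)$ is the maximum of $|\psi(x)|$ over the forms $\psi$ of all levels. The fields and the operators can be constructed in time polynomial in $n$, and so can the coefficients of any specified form.

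The next theorem shows that the forms of the last level remain essential despite their small weight. Its final counting step is a standard one; compare [11].

**Theorem 4.** *The unit ball $K$ of a layered norm with admissible data satisfies*
$$F(K,D)\ge\frac{N_J^{3/4}}{2(n+1)}.$$

**Proof.** Write $Q,s,k,t,g$ for $Q_J,s_J,k_J,t_J,g_J$. Let $C$ be the coset of $C_J(t)$ that comes from the monic polynomials of degree $st$. No symbol occurs more than $st$ times in a word of $C$.

For $a\in\Sigma_J$, let $Z_a\subseteq\Sigma_1$ be the support of row $a$ of $U_J$. By Lemma 2(i), each point of $\Sigma_1$ lies in at most $\Delta$ of these sets, and each set has density at most $\Delta/|\Sigma_J|$. For $c\in C$, let $y_c$ be the indicator function of $\bigcup_iZ_{c_i}$. Then
$$(U_Jy_c)[c]=1\qquad\text{and}\qquad\mathbb Ey_c\le k\Delta/Q^{16}\le Q^{-14}.$$

Consider first a level $1\le j<J$. Apply Lemma 1 to the code $C_j(t_j+2)$, with $e=U_jy_c$, $\eta=1/g_1$ and $z=Q_0$. Its first hypothesis follows from (4). Its second follows from $g_1Q_0^{s_j+1}\le Q_0^{2s_1}\le Q^{1/2}$. So at most $|\Sigma_j|$ words $c'$ have $g_j(U_jy_c)[c']>2$, and a random coset contains one of them with probability at most $1/|\Sigma_j|$.

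These probabilities sum to at most $\frac12$. By averaging over $c$, there are $\omega\in\Omega$ with $C_J^\omega=C$, and a set $C^*\subseteq C$ of at least $N_J/2$ words, with the following property. Let $x^c$ be the point whose block $\omega$ is $y_c$ and whose other coordinates vanish. Then for $c\in C^*$, all forms of level less than $J$ take values in $[0,2]$ at $x^c$. On the other hand, $\phi(x^c)\ge3D$.

Now fix a form $\psi=\psi_{J,\omega,c'}$ of the last level; those belonging to other blocks vanish at every $x^c$. Put $q(a)=(U_J\mathbf 1_{Z_a})[c']$, so that
$$0\le\psi(x^c)\le g\sum_iq(c_i).$$
Since $\sum_a\mathbf 1_{Z_a}\le\Delta$, we have $\sum_aq(a)\le\Delta$. Since $U_J$ preserves means, the entries of $U_J\mathbf 1_{Z_a}$ sum to at most $\Delta$, and so $q(a)\le st\Delta/k$.

Let $H=\{a:q(a)>1/(gk)\}$, a set of at most $gk\Delta$ symbols. If fewer than $t$ symbols of $c$ lie in $H$, then by (4), (5) and (6),
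$$\psi(x^c)\le1+\frac{gst^2\Delta}{k}=1+\frac{2gs^2t^2\Delta}{Q}\le1+\frac{Q_0^2\Delta}{Q}\le2.$$
By (1), the other words make up a fraction at most $(gk^2\Delta/Q^{16})^t\le Q^{-12t}=N_J^{-3/4}$ of $C$. In summary, no form exceeds 2 in absolute value at more than $N_J^{1/4}$ of the points $x^c$ with $c\in C^*$.

Finally, suppose that $K\subseteq M\subseteq DK$. Write the facet inequalities of $M$ as $\xi(x)\le1$. Each $\xi$ belongs to the polar of $K$. By Carathéodory's theorem it is a convex combination of at most $n+1$ forms and negatives of forms. Hence it exceeds 2 at no more than $(n+1)N_J^{1/4}$ of the points $x^c$ with $c\in C^*$. But each of the points $x^c/2$ has norm greater than $D$, and so lies outside $M$. The bound follows. ∎

## 4. Maximizing a layered norm

Suppose that $P$ satisfies the constraints $|\psi|\le1$ of level $j$, and that it has far fewer inequalities than there are constraints. Then some of its inequalities must take part in the proofs of many of these constraints, and such an inequality must treat the symbols of $\Sigma_j$ almost evenly. The following lemma makes this precise. Its point is that the functions $e_l$ have very small means and do not depend on $x$.

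**Lemma 5.** *Let $1\le j<J$ and $\omega\in\Omega$. Let $P$ be a nonempty $\mathcal H$-polytope of size $L$ with $m$ inequalities, where $(m+1)^3\le N_j$. Suppose that $|\psi_{j,\omega,c}|\le1$ on $P$ for all $c\in C_j^\omega$. Then in time polynomial in $L$ and $N_j$ one can compute at most $m+1$ functions*
$$e_l:\Sigma_{j+1}\to[0,1],\qquad\mathbb Ee_l\le4\varepsilon_j,$$
*with the following property. For each $x\in P$ there are numbers $\pi_l\ge0$, with sum at most 2, such that pointwise on $\Sigma_{j+1}$,*
$$U_{j+1}x_\omega\le\frac{2t_j+2}{g_j}+\frac{k_j}{g_j}\sum_l\pi_le_l.\tag{7}$$

**Proof.** We omit the index $j$ from $\Sigma,k,t,g,N$ and $T$. Consider the slacks of the inequalities of $P$. Discard those that vanish on all of $P$, and scale the others to have maximum 1 on $P$. Together with the constant function 1, this gives at most $m+1$ affine functions $\sigma_l:P\to[0,1]$.

By linear programming duality we can compute, for each $c\in C_j^\omega$, numbers $\lambda_l(c)\ge0$ such that
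$$1-g\,y[c]=\sum_l\lambda_l(c)\,\sigma_l(x)\qquad\text{for all }x\in P,\quad\text{where }y=U_jx_\omega.\tag{8}$$
The left side is at most 2. Evaluating at a point where $\sigma_l=1$ shows that $\lambda_l(c)\le2$.

Let $c$ be uniform in $C_j^\omega$, and let $\bar\lambda_l$ be the expectation of $\lambda_l(c)$. Discard the indices with $\bar\lambda_l=0$. Define
$$\pi_l=\bar\lambda_l\,\sigma_l(x),\qquad f_l(a)=\frac1{k\bar\lambda_l}\sum_{i=0}^{k-1}\mathbb E\big[\lambda_l(c)\mid c_i=a\big]\quad(a\in\Sigma).$$
Each $f_l$ is nonnegative, has mean 1, and is independent of $x$. Taking expectations in (8) gives
$$1-g\,\mathbb Ey=\sum_l\pi_l .$$
Since $g\,\mathbb Ey$ is the expectation of $g\,y[c]$, it lies in $[-1,1]$. So $\sum_l\pi_l\le2$.

Next condition (8) on $c_i=a$, and average over $i$. The symbols of $c$ are pairwise independent, and so
$$1-g\,\mathbb Ey-\frac gk\big(y(a)-\mathbb Ey\big)=\sum_l\pi_lf_l(a).$$
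Comparing the last two displays, we obtain
$$y=\mathbb Ey+\frac kg\sum_l\pi_l\,(1-f_l).$$
Call $l$ *frequent* if $\bar\lambda_l\ge1/((m+1)k)$. The $\pi_l$ of the other indices sum to at most $1/k$, and $1-f_l\le1$. Hence
$$y\le\frac2g+\frac kg\sum_{l\text{ frequent}}\pi_l\,(1-f_l).\tag{9}$$

Fix a frequent $l$. The set $H=\{a:f_l(a)>|\Sigma|^{1/2}\}$ has density at most $|\Sigma|^{-1/2}$. Let $h(c)$ count the symbols of $c$ that lie in $H$. Separating the words with $h(c)<t$ from the others, and using (1), we find that
$$\mathbb E(f_l\mathbf 1_H)=\frac{\mathbb E[\lambda_l(c)h(c)]}{k\bar\lambda_l}\le\frac{t-1}k+2(m+1)k\,\big(k|\Sigma|^{-1/2}\big)^t .$$
By (5) and $t\ge2$, we have $(k|\Sigma|^{-1/2})^t\le N^{-7/16}$ and $2k^2\le|\Sigma|^{1/8}\le N^{1/16}$. Since $m+1\le N^{1/3}$, the last term is at most $1/k$.

Let $f_l'$ be $f_l$ with its values on $H$ replaced by 0. Its mean $\mu_l$ therefore lies between $1-t/k$ and 1. Put
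$$e_l=\max\{0,\ \mu_l-Tf_l'\}.$$
Then $0\le e_l\le1$, and Lemma 2(ii) gives $\mathbb Ee_l\le4\varepsilon_j$. Moreover,
$$T(1-f_l)\le1-Tf_l'\le\frac tk+e_l .$$
Applying $T$ to (9) now yields (7), with $l$ running over the frequent indices. Each $e_l$ is computed from the numbers $\lambda_l(c)$ by averages, quotients and comparisons, within the stated time. ∎

**Theorem 6.** *Let $\phi$ be a layered norm with admissible data, and let $P$ be a nonempty $\mathcal H$-polytope of size $L$ with $m$ inequalities. Suppose that $j=J$, or that $1\le j<J$ and $N_j\ge(m+1)^3$. Then the maximum of $\phi$ on $P$ can be computed in time polynomial in $L$ and $N_1+\dots+N_j$. The polynomial does not depend on the data of the norm.*

**Proof.** By linear programming, compute the largest absolute value $\rho$ attained on $P$ by a form of level at most $j$. If $j=J$ or $\rho=0$, this is the answer. Otherwise replace $P$ by $P/\rho$. The hypotheses of Lemma 5 then hold for every $\omega$. It suffices to produce a short list that includes every form of higher level whose absolute value exceeds 1 somewhere on $P$.

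Fix $\omega$, and compute the functions $e_l$ of Lemma 5. For each level $i>j$, let
$$e_{l,i}=T_{i-1}\cdots T_{j+1}\,e_l,$$
with $e_{l,j+1}=e_l$. This function takes values in $[0,1]$ and has mean at most $4\varepsilon_j$. Apply Lemma 1 to it, with the code $C_i(t_i+2)$, $\eta=1/k_j$ and $z=Q_j^2\le Q_i$. The hypotheses hold because
$$2s_i^3(t_i+2)\le Q_0\le Q_j^2/k_j,$$
and because $4k_j\le Q_j$ and $2s_i+3\le4s_{j+1}$ give
$$4\varepsilon_j=4Q_j^{-4s_{j+1}}\le k_j^{-1}Q_j^{-2(s_i+1)}.$$
So for each $l$ we can list the words $c$ with $e_{l,i}[c]>2/k_j$, and there are at most $|\Sigma_i|$ of them.

Suppose that $c\in C_i^\omega$ is on none of these lists. Apply $T_{i-1}\cdots T_{j+1}$ to (7) and average over the symbols of $c$. For every $x\in P$ this gives
$$(U_ix_\omega)[c]\le\frac{2t_j+2}{g_j}+\frac{k_j}{g_j}\cdot2\cdot\frac2{k_j}\le\frac{5t_j}{g_j}=\frac1{g_{j+1}}\le\frac1{g_i}.$$
That is, $\psi_{i,\omega,c}\le1$ on $P$.

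Carry this out for all $\omega$, and for $-P$ as well as $P$. Altogether at most $2(m+1)Jn$ forms are listed, and $J\le\log n$. Maximize the absolute value of each over $P$. The answer is $\rho$ times the largest of these maxima and 1. ∎

The proofs of Lemma 5 and Theorem 6 are unchanged if $x$ is replaced by its image under a rational linear map supplied with the input. Hence Theorem 6 also covers projections of $\mathcal H$-polytopes, such as zonotopes, with $m$ the number of inequalities before projection.

## 5. Tractable norms that are far from polytopes with few facets

It remains to choose the data. For given $n$ and $J$ we take
$$b=\Big\lfloor\frac{\log n}{64\cdot8^{J-1}\Lambda^J}\Big\rfloor .$$
When $b\ge1$, this ensures that $n\ge2^{4w_1}$ and
$$n^{1/8}\le|\Sigma_1|\le n^{1/4}.\tag{10}$$
In the finitely many dimensions where the choices below are not admissible, we use the $\infty$-norm.

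**Theorem 7.** *There is a sequence $\Phi$ of norms whose maximum over an arbitrary $\mathcal H$-polytope can be computed in deterministic polynomial time, and whose unit balls satisfy*
$$F\big(K_n,\,2^{\sqrt{\log n}}\big)\ge n^{2^{\sqrt{\log\log n}}}$$
*for all sufficiently large $n$.*

**Proof.** Take
$$J=\big\lfloor\tfrac14\sqrt{\log\log n}\big\rfloor,\qquad t_j=2\cdot256^{j-1},\qquad D=2^{\lceil\sqrt{\log n}\rceil}.$$
The denominator in the definition of $b$ is $2^{3J^2+O(J)}$, which is at most $(\log n)^{1/4}$ for large $n$. So $\log Q_0=b\ge(\log n)^{3/4}-1$. The logarithm of the left side of (4) is $\sqrt{\log n}+O(J^2)$. Hence the data are admissible for large $n$.

By (5) and (10),
$$n^{1/4}\le N_1\le n^{1/2}\qquad\text{and}\qquad N_{j+1}=N_j^{32}.$$
Given $P$, let $j$ be the least index with $N_j\ge(m+1)^3$, or let $j=J$ if there is none. In either case $N_j\le\max\{n,(m+1)^{96}\}$. So the algorithm of Theorem 6 runs in polynomial time.

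On the other hand, $N_J\ge n^{32^{J-1}/4}$, and $32^{J-1}\ge2^{\frac54\sqrt{\log\log n}-10}$. The bound on the number of facets follows from Theorem 4. ∎

With only three levels, the last code can be made much larger.

**Theorem 8.** *There is a constant $\delta>0$ such that for each positive integer $p$ there is a sequence $\Phi$ of norms with the following properties.*

(i) *$F(K_n,n^\delta)\ge2^{n^\delta}$ for all sufficiently large $n$.*

(ii) *The maximum over an $\mathcal H$-polytope with at most $n^p$ inequalities can be computed in deterministic polynomial time. For $p\ge2$ this covers all parallelotopes.*

(iii) *The maximum over an arbitrary $\mathcal H$-polytope of size $L$ can be computed in deterministic time $\exp\big(2^{O(\sqrt{\log L})}\big)$.*

*In particular, if* MAX$\Phi$ *is* **NP**-*hard, then every problem in* **NP** *can be solved in time $2^{L^{o(1)}}$, contrary to the exponential time hypothesis.*

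**Proof.** Take $J=3$. Then $\Lambda$ and $s_1$ are absolute constants, and there is an absolute constant $0<\delta<\frac12$ with $Q_0\ge n^{3\delta}$ for large $n$. Set
$$t_1=24(p+1),\qquad t_2=\lceil\log n\rceil,\qquad t_3=D=\lceil n^\delta\rceil .$$
The left side of (4) is $O(n^{2\delta}\log n)$, so the data are admissible for large $n$. Since $N_3=2^{w_3t_3}$ and $w_3\ge16$, Theorem 4 gives (i).

By (10), $N_1$ is polynomial in $n$ and is at least $n^{3(p+1)}\ge(n^p+1)^3$. So (ii) is the case $j=1$ of Theorem 6.

For (iii), note that $\log N_2=\Theta(\log^2n)$ and that $N_3\le2^n$ for large $n$. If $N_2\ge(m+1)^3$, use Theorem 6 with $j=2$; the time is $2^{O(\log^2L)}$. Otherwise $\log^2n=O(\log L)$, so that $n\le2^{O(\sqrt{\log L})}$. In that case use $j=3$; the time is $2^{O(n)}L^{O(1)}$.

The bound in (iii) keeps its form when $L$ is replaced by a power of $L$, and this gives the last assertion. ∎

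Theorem 7 gives polynomial time on all polytopes, but its facet bound is only slightly superpolynomial. Theorem 8 gives the bound $2^{n^\delta}$, but polynomial time only when the number of inequalities is restricted. We have not been able to obtain both at once. In the present construction, polynomial time limits the growth of $\log N_j$ to a constant factor per level, while admissibility limits the number of levels to $O(\sqrt{\log\log n})$.

**Problem 9.** *Is there a sequence $\Phi$ of norms with* MAX$\Phi\in$ **P** *and $F(K_n,2)\ge2^{n^\delta}$ for some $\delta>0$ and all large $n$?*
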